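# Generalization ability of a non-monotonic perceptron with a singular learning rule

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line learning of a reversed-wedge perceptron from $N$-dimensional Gaussian inputs. Each correction of the perceptron rule is weighted by $|u|^{-g}$, where $u$ is the normalized local field of the student. This family was predicted to obey a universal one-third law for $0<g<1$, but for $g>1/2$ its corrections have infinite variance. We determine the learning curve for $1/2<g<1$ up to constant factors, uniformly in large $N$. We assume an uninformed start and a wedge width $a>\sqrt{2\log(4-2g)}$, which includes the ordinary perceptron. After $m$ examples the natural time is $t=m/N^{1/(2-2g)}$. For large $t$ the error has scale $t^{-g/(1+g)}$ and a power-law tail of index $1/g-g$. Almost surely it returns to order one infinitely often. The mean error decays fastest at the golden ratio $g=(\sqrt5-1)/2$, where it is of order $t^{-(3-\sqrt5)/2}\log t$. We also prove, for fixed large $N$ and $a\ge\sqrt{2\log2}$, that no positive non-increasing weight function of $|u|$ gives a better exponent.

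## I. Introduction

In on-line learning a student corrects its weight vector after each example and then discards the example. The learning curve is usually computed from differential equations for a few order parameters, in the time $\alpha=m/N$. For the perceptron rule with a constant learning rate they give a generalization error proportional to $\alpha^{-1/3}$ [2,3]. Faster decay is obtained by annealing the rate, or by corrections which shrink as learning proceeds [2–4].

The exponent $1/3$ has proved persistent. It is found for the perceptron rule with a margin [5], and recently Kühn, Thelge and Rosenow derived it for softmax classification [6].

Inoue, Nishimori and Kabashima [1] tested this persistence on a perceptron whose transfer function is a reversed wedge of width $a$. They multiplied the perceptron correction by $|u|^\gamma$ and asked whether there is an optimal $\gamma$. For $a>a_c=\sqrt{2\log2}$ they found the $\alpha^{-1/3}$ law throughout $-1<\gamma<0$, with a prefactor which improves as $\gamma\to-1$. They concluded that the exponent is universal.

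However, their equations contain the mean square of the correction, which is infinite for $\gamma\le-1/2$. The recommended half of the family therefore lies outside these equations. What the student does there does not seem to have been asked.

We answer this question for Gaussian inputs in large dimension. Put $g=-\gamma\in(1/2,1)$, and suppose that $a>\sqrt{2\log(4-2g)}$ and that the student starts short and far from the teacher. Nothing is learned at any fixed $\alpha$ as $N\to\infty$. Learning takes place in the time $t=m/N^{1/(2-2g)}$, and for large $t$ the mean error is of order

$$t^{-g/(1+g)}\quad(g<g_*),\qquad t^{-(1-g_*)}\log t\quad(g=g_*),\qquad t^{-(1-g)}\quad(g>g_*),$$

where $g_*=(\sqrt5-1)/2$. An optimal $\gamma$ thus exists, and its exponent $1-g_*=0.3819\ldots$ exceeds $1/3$. At fixed $N$, no positive non-increasing weight function has a better exponent.

Several ideas used here come from earlier work. Dasgupta, Kalai and Monteleoni [7] bounded the speed of the ordinary perceptron by observing that a short student cannot keep a small angle. Growth of the norm is known to act as automatic annealing [8], and infinite-variance noise has been proposed as a model of stochastic gradient descent [9]. Our tail estimates follow the single-big-jump principle for random walks [10] and the Lyapunov function method [11]. No result of these works is needed in the proofs.

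The plan of the paper is the following. Section II defines the model and derives one-step estimates for a general weight function. Section III obtains the learning curve of the singular rule. In Sec. IV we optimize over weight functions, and Sec. V concludes. Three calculations are placed in appendices.

## II. The model system and dynamical equations

### A. The model

The teacher is a unit vector ${\bf B}\in\mathbb R^N$. The student is a vector ${\bf J}=l\hat{\bf J}$ of length $l$, at angle $\theta$ from ${\bf B}$. The inputs ${\bf x}$ are independent standard Gaussian vectors. Reference [1] uses binary inputs and a Gaussian approximation of the local fields; for our inputs that approximation is exact.

The local fields are $v={\bf B}\cdot{\bf x}$ and $u=\hat{\bf J}\cdot{\bf x}$. The outputs are $T_a(v)$ and $T_a(u)$, where

$$T_a(v)={\rm sgn}[v(a-v)(a+v)],\qquad T_\infty(v)={\rm sgn}(v).$$

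We consider the rule

$${\bf J}^{m+1}={\bf J}^m+f{\bf x},\qquad f=\tfrac12[T_a(v)-T_a(u)]\,W(|u|),\tag{1}$$

with $W:(0,\infty)\to(0,\infty)$ non-increasing. The generalized perceptron rule of Ref. [1] is $W(s)=s^{-g}$.

Throughout, $a_c\le a\le\infty$, $l_0>0$, $\theta_0>0$ and $N\ge N_0$. The number $N_0\ge100$ depends only on $a$ and is fixed below. A prime denotes a value after one step, $\langle\cdot\rangle$ is the average over the next input, and $E$, $P$ refer to the whole history. In this section the positive constants $c,C$ depend only on $a$.

Write $R=\cos\theta$, $\sigma=\sin\theta$ and $\Delta=e^{-a^2/2}$. Choose a unit vector ${\bf e}\perp\hat{\bf J}$ and decompose

$${\bf B}=R\hat{\bf J}+\sigma{\bf e},\qquad {\bf x}=u\hat{\bf J}+z{\bf e}+\boldsymbol\xi,\qquad v=Ru+\sigma z .$$

Here $u$, $z$ and the $(N-2)$-dimensional vector $\boldsymbol\xi$ are independent standard Gaussians. Let $\chi$ be the indicator of a mistake, so that the generalization error is $\epsilon=\langle\chi\rangle$.

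A mistake requires a point $b\in\{0,\pm a\}$ between $u$ and $v$, and hence $|u-b|\le\theta(|u|+|z|)$. For $\theta\le1/2$ this gives $|u-b|\le2\theta(|b|+|z|)$. Integrating over $u$ first, we find

$$\langle(1+u^2+z^2)^2\chi\rangle\le C\theta .\tag{2}$$

For $\theta>1/2$ this bound is trivial.

Put $Q=|{\bf x}|^2/|\boldsymbol\xi|^2$. A vector ${\bf y}$ in the plane of $\hat{\bf J}$ and ${\bf e}$ has distance at least $Q^{-1/2}|{\bf y}|$ from the line $\mathbb R{\bf x}$. Define $H$ by $1/H=\min_{r\ge0}|{\bf B}-r{\bf J}|$. Then $H=1/\sigma$ for $\theta\le\pi/2$, $H=1$ otherwise, and $1\le\theta H\le\pi$. Taking ${\bf y}={\bf J}$ and ${\bf y}={\bf B}-r{\bf J}$, and using Eq. (2), we get

$$l'\ge Q^{-1/2}l,\qquad H'\le Q^{1/2}H,\qquad \langle(Q-1)\chi\rangle=\frac{\langle(u^2+z^2)\chi\rangle}{N-4}\le\frac{C}{NH}.\tag{3}$$

In particular $l$ and $\theta$ never vanish.

### B. Kicks

For $0<s\le\min(\theta,1)$, we call the event

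$$0<u\le s/10,\qquad -1\le z\le-1/2,\qquad|\boldsymbol\xi|\ge\sqrt N/2$$

a *kick of depth $s$*. Its probability is at least $cs$.

On this event $|v|\le1.1<a$. Also $v<0$: for $\theta\le\pi/2$ we have $v\le\theta/10-\theta/\pi$, and otherwise $Ru<0$ and $\sigma z\le0$. A kick is therefore a mistake with $|f|\ge W(s)$. Together with Eq. (2), this shows that

$$c\theta\le\epsilon\le C\theta .\tag{4}$$

Let $\rho=l'-l-fu$, which is non-negative for every input, and let $D=\sqrt N\,W(s)$. On a kick of depth $s$,

$$\theta'\ge\min\Big(1,\frac D{8l}\Big),\qquad l'\ge\tfrac12\max(l,D),\qquad\rho\ge c\min\Big(\frac{D^2}l,D\Big).\tag{5}$$

To see this, note that $f\boldsymbol\xi$ is orthogonal to ${\bf B}$ and ${\bf J}$, and that its length $b$ is at least $D/2$ and at least $5|f|$. If $\theta'<\pi/2$, then $\tan\theta'\ge b/(l+1.1|f|)\ge\min(D/4l,2)$, which gives the first bound. The second follows from $l'\ge b$, Eq. (3) and $Q\le2$. The third follows from

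$$\rho\ge\sqrt{(l+fu)^2+b^2}-|l+fu|\ge \frac{b^2}{2l+2b}.$$

### C. Frozen states

A student with a very small angle makes few mistakes and so receives few kicks. We show that it spends little time in this condition. Call a state *frozen* if

$$\theta\le1/4\quad\text{and}\quad32\,l\theta\le\sqrt N\,W(\theta),$$

and *free* otherwise. In a frozen state, a kick of depth $\theta$ has probability at least $c/H$. By Eq. (5) it gives $\theta'\ge4\theta$, and hence $H'\le H/3$.

Let $\omega(l)>0$ be non-increasing, with $l\omega(l)$ non-decreasing. By Eq. (3), a mistake multiplies $\omega H$ and $H^2$ by at most $Q$. The kick just described multiplies them by at most $1/2$. Thus there is $c_1\in(0,1]$ such that, for $N_0$ large enough,

$$\langle\omega'H'\rangle-\omega H\le c_1\omega\big(\tfrac14-{\bf 1}_{\rm frozen}\big),\qquad\langle H'^2\rangle-H^2\le c_1H\big(\tfrac14-{\bf 1}_{\rm frozen}\big).\tag{6}$$

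Summing the first inequality up to a bounded stopping time $\tau$ yields

$$E\sum_{k<\tau}\omega(l_k){\bf 1}_{\{{\bf J}^k\ {\rm free}\}}\ge\frac34E\sum_{k<\tau}\omega(l_k)-\frac{\omega(l_0)H_0}{c_1}.\tag{7}$$

We record one consequence. Suppose that $0<s\le1$ and

$$\begin{gathered}m\ge10H_0/c_1,\qquad P\big(\max_{k\le m}l_k>\ell\big)\le1/5,\\ \text{every free state with }l\le\ell\text{ has }\theta\ge s.\end{gathered}\tag{8}$$

Stop at time $m$ or when $l$ first exceeds $\ell$. Then $E\tau\ge4m/5$, and Eq. (7) with $\omega=1$ gives

$$\sum_{k<m}P(\theta_k\ge s)\ge m/2.\tag{9}$$

Let $p$ be the probability that one of the first $m$ steps is a kick of depth $s$ from a state with $l\le\ell$. If we also stop just after the first such kick, then $E\tau\ge(4/5-p)m$. The expected number of free steps before $\tau$ is then at least $(1/2-p)m$. Hence $p\ge cs(1/2-p)m$, so that

$$p\ge c\min(1,ms).\tag{10}$$

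## III. Generalized perceptron learning with a singular weight

In this section $W(s)=s^{-g}$, and we assume

$$\tfrac12<g<1,\qquad a>\sqrt{2\log(4-2g)},\qquad l_0\le\sqrt N,\qquad\theta_0\ge\pi/3.\tag{11}$$

A random initial direction satisfies the last condition with high probability. Constants may now depend on $a$ and $g$, but not on $N$ or $m$. We put

$$\beta=\frac1g,\quad\kappa=\beta-g,\quad M=N^{1/(2-2g)},\quad t=\frac mM,\quad A=\sqrt N\,m^g,\quad y_t=t^{-g/(1+g)},$$

and take $t\ge t_0$, a large constant, except in Sec. III F. These quantities satisfy

$$N^{\beta/2}=M^{\beta-1},\qquad(\sqrt N/A)^\beta=1/m,\qquad A/m=(M/A)^{\beta-1}=y_t^\kappa=t^{g-1}.$$

The following heuristic picture guides the proof. The largest of $m$ corrections has size about $A$, and this sets the length of the student. A kick which opens an angle $y$ occurs at rate $y^{-\beta}/m$ and is repaired in about $Ay^g$ steps. The chance of seeing such an angle should therefore be about $(y_t/y)^\kappa$.

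### A. Drift and noise

The mean correction is $\langle f{\bf x}\rangle=-G\hat{\bf J}+F{\bf e}$. In Appendix A we derive

$$(1-2\Delta)k_0\sigma^{1-g}\le F(\theta)\le k_0\sigma^{1-g},\qquad G(\theta)=(1-g)\int_0^\theta F,\tag{12}$$

where $k_0>0$ depends only on $g$.

For $\theta\le\pi/2$ we have $RG\le(1-g)k_0\int_0^\theta\sin^{1-g}\vartheta\cos\vartheta\,d\vartheta$, and so

$$\langle fv\rangle=\sigma F-RG\ge\Big(\frac1{2-g}-2\Delta\Big)k_0\sigma^{2-g}.$$

The coefficient is positive precisely under our condition on $a$. For $\theta\ge\pi/2$ we have $\sigma F-RG\ge c$. Since $G\le C\theta^{2-g}$, we can fix a constant $\lambda\ge1$ such that $\Lambda=l+\lambda\,{\bf J}\cdot{\bf B}$ obeys

$$\Lambda'-\Lambda=Y+\rho,\qquad Y=f(u+\lambda v),\qquad\langle Y\rangle\ge\theta^{2-g}.\tag{13}$$

We turn to the noise. Since $P(|u|<s)\le s$, any $V\ge0$ independent of $u$ satisfies $P(|u|^{-g}V>r)\le r^{-\beta}EV^\beta$. The step ${\bf h}=f{\bf x}$ has $|{\bf h}|\le|u|^{1-g}+|u|^{-g}|z{\bf e}+\boldsymbol\xi|$. Its tail is thus at most $C(\sqrt N/r)^\beta$. As $1<\beta<2$, integration gives

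$$\langle\min(|{\bf h}|^2,r|{\bf h}|)\rangle\le Cr^2(\sqrt N/r)^\beta .$$

Let $\Pi$ be the projection on a closed convex set, and let $d=|{\bf J}-\Pi{\bf J}|\le r$. We have $d'\le|{\bf J}+{\bf h}-\Pi{\bf J}|$. Treating $|{\bf h}|\le r$ and $|{\bf h}|>r$ separately, we find

$$\min(d'^2,r^2)\le d^2+2({\bf J}-\Pi{\bf J})\cdot{\bf h}+3\min(|{\bf h}|^2,r|{\bf h}|).$$

Therefore

$$\langle\min(d'^2,r^2)\rangle\le d^2+2({\bf J}-\Pi{\bf J})\cdot(F{\bf e}-G\hat{\bf J})+Cr^2(\sqrt N/r)^\beta .\tag{14}$$

Finally, the definition of a free state implies that, for $\ell\ge\sqrt N$,

$$\text{every free state with }l\le\ell\text{ has }\theta\ge\tfrac1{32}(\sqrt N/\ell)^\beta.\tag{15}$$

### B. Length of the student vector

We first show that the length is of order $A$. Apply Eq. (14) to the set $\{0\}$, and stop when $l$ exceeds $r=KA$. Since $G\ge0$, we obtain for $K\ge1$

$$P\big(\max_{k\le m}l_k>KA\big)\le CK^{-\beta},\qquad E\max_{k\le m}l_k\le CA .\tag{16}$$

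For the opposite bound, note that $|\Lambda|\le(1+\lambda)l$. Summing Eq. (13) therefore gives

$$\sum_{k<m}E(\theta_k^{2-g}+\rho_k)\le CA .$$

Put $\bar l=\max(l,M)$ and $\omega(l)=(M/\bar l)^{\beta-1}$. By Eq. (15), a free state admits a kick of depth $s=(\sqrt N/\bar l)^\beta/32$. This kick has $\rho\ge c\bar l$ by Eq. (5). Hence $\langle\rho\rangle\ge cs\bar l\ge c\,\omega(l)$ in free states, and Eq. (7) yields $\sum_{k<m}E\omega(l_k)\le CA$.

It follows that there is a deterministic time $n_0\le m/2$ with

$$E\omega(l_{n_0})+P(\theta_{n_0}>\pi/2)\le CA/m=Ct^{g-1}.\tag{17}$$

The length rarely collapses after this time. In Appendix C we prove that, from any state with $\Lambda\ge2L$ and $L\ge1$,

$$P(\Lambda\text{ ever falls to }L\text{ or below})\le CL^{1-\beta}.\tag{18}$$

When $\theta_{n_0}\le\pi/2$ and $l_{n_0}\ge M$, we apply this with $2L=\Lambda_{n_0}\ge l_{n_0}$. The bound is then at most $C\omega(l_{n_0})$. The remaining cases have probability at most $Ct^{g-1}$ by Eq. (17). With $c_2=1/(2+2\lambda)$, we conclude that

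$$P\big(l_{n_0}<M\ \text{ or }\ \inf_{k\ge n_0}l_k<c_2l_{n_0}\big)\le Ct^{g-1}.\tag{19}$$

Markov's inequality for $\omega(l_{n_0})$ now gives, for $\delta>0$ and $m/2\le k\le m$,

$$P(l_k<\delta A)\le C(t^{g-1}+\delta^{\beta-1}).\tag{20}$$

### C. Upper bound on the error

We use an estimate for processes with a restoring drift, proved in Appendix B. Let $Z_k\ge0$ be adapted, let $0<\nu\le b$, and let $q\ge0$ be non-increasing. Suppose that for every $r\ge b$, whenever $Z\le r$,

$$\langle\min(Z'^2,r^2)\rangle\le Z^2-2\nu Z+r^2q(r).$$

Then

$$P(Z_n\ge b)\le\frac{EZ_0}{\nu n}+\frac4\nu\int_b^\infty q(r)\,dr.\tag{21}$$

Fix $0<y\le\pi/4$, and let $d$ be the distance from ${\bf J}$ to the convex cone $\{\theta\le y\}$. For $y<\theta\le y+\pi/2$,

$$\frac{{\bf J}-\Pi{\bf J}}d=\sin(\theta-y)\hat{\bf J}-\cos(\theta-y){\bf e}.$$

For larger $\theta$ this unit vector is $\hat{\bf J}$.

Its inner product with the drift is at most $-\nu$, where $\nu=cy^{1-g}\le1$. This follows from Eq. (12), using $F$ when $\theta-y\le\pi/4$ and $G$ otherwise. By Eq. (14), we may apply Eq. (21) to $d$ from time $n_0$, with $q(r)=CM^{\beta-1}r^{-\beta}$:

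$$P(d_m\ge b\mid{\bf J}^{n_0})\le Cy^{g-1}\Big[\frac{l_{n_0}}m+\Big(\frac Mb\Big)^{\beta-1}\Big].$$

For $b<\nu$ this inequality is trivial.

If $\theta_m\ge2y$, then $d_m\ge l_my/2$. Outside the event in Eq. (19), this implies $d_m\ge b$ with $b=c_2l_{n_0}y/2$. Averaging with Eqs. (16) and (17), we obtain

$$P(\theta_m\ge2y)\le Ct^{g-1}\big(1+y^{g-1}+y^{g-\beta}\big)\le C(y_t/y)^\kappa .\tag{22}$$

### D. Lower bound on the error

Call a state *good* if

$$\delta A\le l\le A/\delta\quad\text{and}\quad\theta\ge\delta m^{-g/(1+g)}.$$

We first show that, for a small constant $\delta$, the state at each time $k\in[m/2,m]$ is good with probability at least $1/2$.

Choose $K$ so that the probability in Eq. (16) is at most $1/10$. Let $Z_k=H_k$ until the length first exceeds $KA$, and $Z_k=0$ from then on. A state with $l\le KA$ is frozen if $H\ge H_*$, where $H_*=Cm^{g/(1+g)}$. Equation (6) therefore gives

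$$\langle Z'^2\rangle\le Z^2-\tfrac34c_1Z+c_1H_* .$$

By Eq. (21), $P(Z_k\ge m^{g/(1+g)}/\delta)\le C(1/m+\delta)$. Since $\theta\ge1/H$, this bound and Eq. (20) prove the claim for small $\delta$ and large $t_0$. We fix $\delta$ from now on.

Let $y_t\le y\le1/4$ and $\mathcal K=\{l\ge\delta A/2,\ \theta\ge4y\}$. Put $s=(\delta/32y)^\beta/m$. Since $t\le m$,

$$s\le\delta\,t^{1/(1+g)}/m\le\delta m^{-g/(1+g)}.$$

Every good state thus admits a kick of depth $s$, and Eq. (5) shows that this kick lands in $\mathcal K$. Its probability is at least $p_1=cy^{-\beta}/m$.

Next, the angle stays large for some time after a visit to $\mathcal K$. Take ${\bf J}\in\mathcal K$ and the ball of radius $r=l\theta/8$ around it. In this ball the angle lies between $3\theta/4$ and $5\theta/4$, and the drift has norm at most $C\theta^{1-g}$. By Eq. (14) for the set $\{{\bf J}\}$, the probability of leaving the ball within $j$ steps is at most

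$$Cj\Big[\frac{\theta^{1-g}}r+\Big(\frac{\sqrt N}r\Big)^\beta\Big]\le\frac{Cj}{Ay^g}\Big[1+\Big(\frac{y_t}y\Big)^\kappa\Big].$$

This is at most $1/2$ for $j\le c_3Ay^g$, where $c_3$ is a small constant.

Put $n=\lceil c_3Ay^g\rceil$, which is at most $m/2$ for large $t_0$. Let $p$ be the probability of visiting $\mathcal K$ at some time in $(m-n,m]$. Decomposing by the first such visit gives $p\ge np_1(1/2-p)$. Hence $p\ge c\min(1,np_1)$, and $np_1\ge c(y_t/y)^\kappa$. The strong Markov property at the first visit yields

$$P(\theta_m\ge y)\ge p/2\ge c(y_t/y)^\kappa .\tag{23}$$

For $y<y_t$, monotonicity gives $P(\theta_m\ge y)\ge c$.

### E. The learning curve

By Eq. (4) and $\theta\le\pi$, the mean error is comparable to $\int_0^{1/4}P(\theta_m\ge y)\,dy$. The integral changes character at $\kappa=1$, which is the equation $g^2+g=1$. Equations (22) and (23) therefore prove the following result.

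**Theorem 1.** *Assume Gaussian inputs, $N\ge N_0(a)$, $W(s)=s^{-g}$ and the conditions (11). For $t\ge t_0$ and $0<y\le1/4$,*

$$P(\theta_m\ge y)\asymp\min\{1,(y_t/y)^{1/g-g}\},$$

*and*

$$E\epsilon_m\asymp\begin{cases}t^{-g/(1+g)},&1/2<g<g_*,\\ t^{-(1-g_*)}\log t,&g=g_*,\\ t^{-(1-g)},&g_*<g<1.\end{cases}$$

*The number $t_0$ and the constants implied by $\asymp$ depend only on $a$ and $g$.*

The scale $y_t$ decays faster as $g$ increases, with an exponent which tends to $1/2$. For $g>g_*$, however, the mean is dominated by rare students that are recovering from a kick of angle of order one.

### F. The early stage and the relapses

We next let $m\to\infty$ with $t\to0$. Put $S=\sum_{k<m}|f|(|u|+|v|)$. Then $ES\le Cm=CAt^{1-g}$, so $S/A\to0$ in probability. Moreover,

$$|{\bf J}^m\cdot{\bf B}|\le\sqrt N+S,\qquad l_m\ge\max_{k\le m}l_k-S.$$

Fix $\delta>0$, and let $\tau$ be the smaller of $m$ and the first time at which $l\ge\delta A$. By Eqs. (15) and (5) with $\ell=2\delta A$, each free step before $\tau$ reaches length $\delta A$ with probability at least $c\delta^{-\beta}/m$. The expected number of such steps is thus at most $C\delta^\beta m$. Equation (7) gives $E\tau\le C(\delta^\beta m+1)$, and so

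$$P\big(\max_{k\le m}l_k<\delta A\big)\le C(\delta^\beta+1/m).$$

Since $\delta$ is arbitrary and $\sqrt N/A\to0$, the overlap $R$ tends to zero in probability. At $R=0$ the error is $1/2$.

Now fix $N$ and start from any state with $l>0$ and $\theta>0$. Choose $m$ so large that $A\ge l_0$ and $m\ge10H_0/c_1$. By Eqs. (16) and (15), the conditions (8) hold with $\ell=KA$ and $s=(\sqrt N/8\ell)^\beta/32=c/m$. A kick of this depth from $l\le\ell$ gives $\theta'\ge1$.

By Eq. (10), the angle therefore reaches $1$ with probability at least $c$, whatever the starting state. Lévy's zero-one law shows that almost surely it does so after every given time. We have proved the following.

**Theorem 2.** *Make the assumptions of Theorem 1.*

*(i) If $m\to\infty$ and $m/N^{1/(2-2g)}\to0$, then $\epsilon_m\to1/2$ in probability. This includes $N\to\infty$ at any fixed $\alpha=m/N>0$.*

*(ii) For fixed $N$, almost surely $\theta_m\ge1$ for infinitely many $m$, although $E\epsilon_m\to0$.*

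## IV. Optimization of the weight function

We now ask whether another non-increasing weight can improve on the golden exponent. Let $W$ be any such weight, let $a\ge a_c$, and fix $N\ge N_0$. In this section $g$ stands for $g_*$, and constants may depend on $a$ and $N$. The expected number of mistakes is $\mathcal M(m)=\sum_{k<m}E\epsilon_k$. We shall show that $\mathcal M(m)\ge cm^g$ for infinitely many $m$.

### A. A bound on the length

Let $W_s=\min(W,W(s))$, and let $f_s$ be the corresponding correction. The product $uT_a(u)$ is non-negative for $|u|<a$ and non-positive for $|u|>a$. Monotonicity of $W_s$ therefore gives

$$\langle f_su\rangle\le-W_s(a)\langle uT_a(u)\chi\rangle=-W_s(a)\frac{(1-R)(1-2\Delta)}{\sqrt{2\pi}}\le0 .$$

For $a=\infty$ we have $f_su\le0$ pointwise.

The corrections $f$ and $f_s$ agree unless $|u|<s$, and this happens within $m$ steps with probability at most $ms$. Set $l^2$ to zero after the first such step. The resulting process has conditional mean increments at most $\langle f_s^2|{\bf x}|^2\rangle$. Stopping it when it exceeds $\ell^2$ yields

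$$P\big(\max_{k\le m}l_k>\ell\big)\le ms+\ell^{-2}\Big(l_0^2+\sum_{k<m}E\langle f_s^2|{\bf x}|^2\rangle\Big).\tag{24}$$

We distinguish two cases, according to whether $s^gW(s)$ is bounded on $(0,1]$.

### B. Strongly singular weights

Suppose that $s^gW(s)$ is unbounded. Taking near-maximizers on intervals $[s_0,1]$ with $s_0\to0$, we find arbitrarily small $s$, with $W(s)\to\infty$, such that

$$W(r)\le2W(s)(s/r)^g\qquad(s\le r\le1).$$

Since $1/2<g<1$, integration gives

$$\langle f_s^2|{\bf x}|^2\rangle\le CsW(s)^2,\qquad\langle|f_s||{\bf x}|\rangle\le Cs^gW(s).\tag{25}$$

Take $m=\lfloor1/(10s)\rfloor$ and $\ell=KW(s)$, with $K$ a large constant. For small $s$, Eq. (24) is at most $1/5$, and every state with $l\le\ell$ and $\theta<s$ is frozen. Thus the conditions (8) hold. By Eqs. (10) and (5), with probability at least $c$ the student reaches by time $m$ a state with

$$l\ge W(s),\qquad\theta\ge\theta_*:=\min(1,\sqrt N/8K).$$

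Consider the next $n=\lfloor c's^{-g}\rfloor$ steps, with $c'$ small. The probability that one of them has $|u|<s$ tends to zero with $s$. By Eq. (25) and Markov's inequality, their total length is at most $W(s)\theta_*/4$ with probability at least $1/2$. In that event the angle stays above $\theta_*/2$ throughout. Hence $\mathcal M(2m)\ge cn\ge cm^g$.

### C. Weakly singular weights

Suppose that $s^gW(s)$ is bounded. Taking near-maximizers on intervals $(0,s_0]$, we find arbitrarily small $s$ such that

$$W(r)\le2W(s)(s/r)^g\qquad(0<r\le s).$$

Put $m=\lfloor\eta s^{-1-1/g}\rfloor$, with $\eta$ a small constant. Then $ms\asymp m^{1/(1+g)}=m^g$, so it suffices to prove $\mathcal M(m)\ge cms$. We may assume that $\mathcal M(m)\le ms$.

Truncate at $s_1=1/(10m)$, which is less than $s$. For $|u|\le s$ we use the last inequality for $W$. For $|u|>s$ we use $W(|u|)\le W(s)$ and $\langle|{\bf x}|^2\chi\rangle\le C\epsilon$. This gives

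$$\sum_{k<m}E\langle f_{s_1}^2|{\bf x}|^2\rangle\le CW(s)^2\big[(ms)^{2g}+\mathcal M(m)\big]\le C\eta^{2g}W(s)^2/s^2 .$$

Take $\ell=\sqrt N\,W(s)/(32s)$. For small $\eta$ and then small $s$, Eq. (24) with $s_1$ in place of $s$ is at most $1/5$. Every state with $l\le\ell$ and $\theta<s$ is frozen. Thus the conditions (8) hold, and Eqs. (9) and (4) give $\mathcal M(m)\ge cms$.

The two cases together prove the following result.

**Theorem 3.** *Assume Gaussian inputs, $a\ge\sqrt{2\log2}$, a fixed $N\ge N_0(a)$, $l_0>0$ and $\theta_0>0$. For every positive non-increasing weight $W$, the rule (1) satisfies*

$$\limsup_{m\to\infty}\ m^{-(\sqrt5-1)/2}\,\mathcal M(m)>0 .$$

*In particular, no such rule has $E\epsilon_m=o(m^{-(3-\sqrt5)/2})$.*

For $a>\sqrt{2\log(5-\sqrt5)}\approx1.43$ and the initial conditions in (11), Theorem 1 gives $\mathcal M(m)\asymp m^{g_*}\log m$ for the weight $W(s)=s^{-g_*}$. This weight is therefore optimal in its class, up to one logarithm.

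## V. Conclusion

For Gaussian inputs and the widths in (11), the generalized perceptron rule of Ref. [1] leaves the one-third law once its corrections have infinite variance. Rare large corrections lengthen the student and so anneal the rule. The same corrections repeatedly undo what has been learned. The two effects balance at $\gamma=-(\sqrt5-1)/2$, where the expected number of mistakes grows as $m^{0.618\ldots}\log m$, compared with $m^{2/3}$ under the one-third law.

The improvement comes late. The error of the golden rule is $\sqrt N\,m^{-0.381\ldots}$ up to a logarithm, and it falls below $(N/m)^{1/3}$ only for $m$ beyond about $N^{3.43}$. Theorem 3 also says nothing against the $\alpha^{-1}$ rules of Refs. [1–4], which lie outside our class.

We have not determined the prefactors, or whether the logarithm can be removed. Binary inputs are not covered. The learning curve for $a_c<a\le\sqrt{2\log(4-2g)}$ also remains open, because our proof that the length does not collapse relies on the positive drift of ${\bf J}\cdot{\bf B}$.

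## Appendix A: Derivation of the drift

The component of $\langle f{\bf x}\rangle$ along $\boldsymbol\xi$ vanishes by independence. Let $\varphi$ be the standard Gaussian density, and assume $\sigma>0$.

In $F=\langle fz\rangle$ the term $T_a(u)$ does not contribute. The function $T_a$ jumps by $2$ at $0$ and by $-2$ at $\pm a$. Integration over $z$ therefore gives

$$F=\int du\,\varphi(u)|u|^{-g}\Big[\varphi\Big(\frac{Ru}\sigma\Big)-\varphi\Big(\frac{a-Ru}\sigma\Big)-\varphi\Big(\frac{a+Ru}\sigma\Big)\Big].$$

We use the identity $\varphi(u)\varphi((b-Ru)/\sigma)=\varphi(b)\varphi((u-Rb)/\sigma)$. With $\zeta$ a standard Gaussian variable, it yields

$$F=\sigma\varphi(0)\big[E|\sigma\zeta|^{-g}-2\Delta\,E|Ra+\sigma\zeta|^{-g}\big].$$

Among intervals of a given length, the centered one has the largest Gaussian measure. The second expectation thus lies between $0$ and the first. This proves the bounds on $F$ in Eq. (12), with $k_0=\varphi(0)E|\zeta|^{-g}$. At $\sigma=0$ we have $F=0$.

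Next,

$$G=-\langle fu\rangle=\tfrac12\big\langle[T_a(u)-T_a(v)]\,u|u|^{-g}\big\rangle$$

vanishes at $\theta=0$, and its first term does not depend on $\theta$. In the second term we hold fixed the independent Gaussians $v$ and $\tilde z=Rz-\sigma u$. Then $u=Rv-\sigma\tilde z$ and $\partial u/\partial\theta=-z$. Since $u|u|^{-g}$ is absolutely continuous,

$$\frac{dG}{d\theta}=\tfrac12(1-g)\langle T_a(v)|u|^{-g}z\rangle=(1-g)F .$$

## Appendix B: Derivation of Eq. (21)

Put $b_j=b+\nu j$ and $\phi_j(Z)=\min(1,Z^2/b_j^2)$. We claim that

$$\langle\phi_j(Z')\rangle\le\phi_{j+1}(Z)+4q(b_{j+1}).$$

This is trivial for $Z\ge b_{j+1}$. Otherwise we use the hypothesis with $r=b_{j+1}\le2b_j$, and obtain

$$\langle\phi_j(Z')\rangle\le(Z^2-2\nu Z)/b_j^2+4q(b_{j+1}).$$

Since $Z\le b_{j+1}$,

$$Z^2-2\nu Z\le Z^2(1-\nu/b_{j+1})^2=Z^2b_j^2/b_{j+1}^2,$$

which proves the claim. Iteration gives

$$P(Z_n\ge b)\le E\phi_0(Z_n)\le E\phi_n(Z_0)+4\sum_{j\ge1}q(b_j).$$

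Equation (21) follows from $\phi_n(Z_0)\le Z_0/(\nu n)$ and the monotonicity of $q$.

## Appendix C: Derivation of Eq. (18)

Put $w=\Lambda-L$ and

$$\psi(w)=K^2Lw^{-2}+Kw^{1-\beta},$$

with $K\ge1$. Let $\phi=\min(1,\psi)$ for $w>0$ and $\phi=1$ for $w\le0$. The function $\phi$ is non-increasing, and $\phi(L)\le(K^2+K)L^{1-\beta}$. It therefore suffices to show that $\phi(w_k)$ is a supermartingale for a large constant $K$. The constants $C$ below do not depend on $K$.

We need only consider states with $\psi(w)<1$, for which $w\ge K\sqrt L\ge K$. Put $X=Y+\min(\rho,1)$, so that $X\le\Lambda'-\Lambda$. By Eq. (13),

$$\mu:=\langle X\rangle\ge\theta^{2-g}+\langle\min(\rho,1)\rangle .$$

We first show that $\theta\le C\sqrt\Lambda\,\mu$. This is immediate if $\theta^{1-g}\ge\Lambda^{-1/2}$. Otherwise $\theta<1$, so that $l\le\Lambda$ and $\theta^{-2g}\ge\theta^{g-1}\ge\sqrt\Lambda$. A kick of depth $\theta$ then has $\rho\ge c\Lambda^{-1/2}$ by Eq. (5), and the claim follows.

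Now $\sqrt\Lambda/w\le2K^{-1/2}$, and $\beta\ge2-g$. Hence

$$\theta/w\le CK^{-1/2}\mu,\qquad\theta^\beta\le C\mu .$$

Since $|v|\le|u|+\theta|z|$, we have

$$|X|\le C(1+|u|)\chi+C\theta|z||u|^{-g}.$$

The second and third moments of the first term are at most $C\theta$, by Eq. (2). The second term has tail at most $C(\theta/r)^\beta$. Consequently

$$\langle\min(X^2/w,|X|)\rangle\le C(\theta/w+\theta^\beta w^{1-\beta})\le C(K^{-1/2}+K^{1-\beta})\mu ,$$

$$\langle{\bf 1}_{\{|X|>w/2\}}\rangle\le C(\theta w^{-3}+\theta^\beta w^{-\beta})\le C\mu w^{-\beta}.$$

Let $\psi_1=-d\psi/dw$ at $w$, so that $\psi_1\ge(\beta-1)Kw^{-\beta}$. Taylor's formula for $|X|\le w/2$, and $\phi\le1$ otherwise, give

$$\phi(w+X)\le\psi(w)-\psi_1X+C\psi_1\min(X^2/w,|X|)+{\bf 1}_{\{|X|>w/2\}} .$$

Averaging, we find for large $K$

$$\langle\phi(w')\rangle\le\langle\phi(w+X)\rangle\le\psi(w)-\tfrac12\psi_1\mu+C\mu w^{-\beta}\le\psi(w)=\phi(w).$$

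This proves Eq. (18).
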